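\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm},top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\lead}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Orthonormal dilations of rank-one tensors and the universality of unextendible product bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
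\maketitle

\emph{\textbf{Abstract\ } In an orthogonal tensor decomposition, every two terms must be orthogonal in at least one mode. We show that, seen from a subtensor, this combinatorial constraint reduces to Bessel's inequality. If a list of rank-one tensors and all its partial conjugates have Bessel bound less than one, then its members can be split into proportional pieces that are subtensors of an orthonormal list of rank-one tensors. The constant one is optimal, and equality is allowed for rational directions. The same construction shows that every state with positive partial transposes, of any order and size, is obtained by local projections from the state complementary to an unextendible product basis. We also prove that the optimal error of orthogonalizing a CP decomposition in a zero-padded format is the value of a semidefinite program. For nonnegative decompositions this value is zero.}

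\vspace{0.5cm}
\noindent\textbf{Keywords\ } orthogonal tensor decomposition, subtensor, Naimark dilation, unextendible product basis, positive partial transpose

\vspace{0.5cm}
\noindent\textbf{Mathematics Subject Classifications (2020)\ } 15A69, 42C15, 81P42, 90C22

\section{Introduction}

An orthogonal decomposition of a tensor $\ten A$ of format $I_1\times\cdots\times I_N$ is a CP decomposition
\begin{equation}\label{od}
\ten A=\sum_{r=1}^R \mat v_r^{(1)}\otimes\cdots\otimes\mat v_r^{(N)}
\quad\text{with}\quad
\prod_{n=1}^N\ip{\mat v_s^{(n)}}{\mat v_t^{(n)}}=0\ \text{ for } s\neq t .
\end{equation}
Such decompositions were studied by Kolda \cite{kolda} and by Zeng \cite{zeng}. Best approximations of this form always exist, which is false for unconstrained CP decompositions \cite{silva}. The price is that the vanishing factor in (\ref{od}) changes from pair to pair, and little is known about which configurations of terms are possible.

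Zeng noticed that the constraint can be hidden outside a subtensor. In the proof of \cite[Proposition 3.3]{zeng}, entries are appended to the vectors of one mode until these vectors are orthogonal. The appended entries may be large. If their size is to be controlled, one is led to the following question.
\begin{quote}
Which lists of rank-one tensors come from taking subtensors of an \emph{orthonormal} list of rank-one tensors?
\end{quote}
For $N=1$ the answer is Naimark's theorem (see \cite{eldar}): vectors $\x_r$ are projections of orthonormal vectors if and only if $\sum_r\x_r\x_r^*\preceq\I$. Applied to tensors, this theorem destroys the rank-one structure. Applied in a single mode, it needs Bessel's inequality in that mode, which is a much stronger hypothesis.

A second question comes from the greedy method of \cite{kolda}, which adds one orthogonal term at a time. An orthonormal list of rank-one tensors may admit no further term although it does not span the space. Such lists are the \emph{unextendible product bases} (UPBs) of Bennett et al.\ \cite{bennett,divincenzo}. The projector onto the complement of a UPB is, after normalization, an entangled quantum state with positive partial transposes (PPT). This is a standard source of bound entanglement and of indecomposable positive maps \cite{terhal}, and it is natural to ask how much of the PPT cone it produces. Leinaas, Myrheim and Sollid \cite{leinaas} found numerically that all entangled PPT states of rank four in format $3\times3$ are images of UPB states under invertible maps in each mode. This was proved by Skowronek \cite{skowronek} and by Chen and Djokovi\'c \cite{chen}. It does not extend to all formats: there are entangled PPT states in format $2\times4$, but no UPB. For larger formats, orthogonality was judged too restrictive in \cite{sollid}, where nonorthogonal substitutes are investigated numerically. Many special families of UPBs are known, most recently those of \cite{li}, but we know of no earlier general converse to the UPB construction.

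In this paper we answer both questions, for every order and over both $\R$ and $\C$. Once a tensor may be split into proportional pieces, Bessel's inequality for the list and its partial conjugates is necessary for a rank-one Naimark dilation, and the strict inequality is sufficient (Theorem \ref{main}). For rational directions the condition is exact. The same construction shows that the nonzero PPT operators are precisely the positive multiples of the nonzero leading principal blocks of UPB projectors (Theorem \ref{upb}). The larger format has mode sizes polynomial in the original ones for each order. Thus orthogonality need not be given up, and UPBs generate all PPT entanglement. It follows that UPB states can have arbitrarily large Schmidt number and can carry secret key. For tensor approximation, we determine the optimal error of orthogonalizing a given CP decomposition when splitting and zero padding are allowed (Theorem \ref{sdp}).

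Section \ref{sec2} fixes the definitions. The dilation theorem is proved in Section \ref{sec3}. Section \ref{sec4} treats orthogonalization, and Section \ref{sec5} treats unextendible lists. Section \ref{sec6} states what remains open.

\subsection*{Notation}

The field $\F$ is $\R$ or $\C$. Vectors, matrices and tensors are written $\x$, $\mat M$ and $\ten X$, and rank-one tensors are nonzero. Inner products are conjugate-linear in the first argument, and $\ten X\ten X^*$ is the operator $\ten Y\mapsto\ip{\ten X}{\ten Y}\ten X$. The norm of a tensor is the Frobenius norm, and that of an operator is the spectral norm. The symbol $\preceq$ is the positive semidefinite order, and $\E$ is an average with respect to the uniform distribution.

\section{Preliminaries}\label{sec2}

\subsection{Subtensors and dilations}\label{sec_sub}

If $J_n\geq I_n$ for all $n$, we call $J_1\times\cdots\times J_N$ a \emph{larger format}, and we regard $\F^{I_1\times\cdots\times I_N}$ as a subspace of $\F^{J_1\times\cdots\times J_N}$ by padding with zeros. For a tensor $\ten U$ of the larger format, $\lead{\ten U}$ is its leading $I_1\times\cdots\times I_N$ subtensor. For an operator $\mat P$ on the larger space, $\lead{\mat P}$ is the corresponding principal block. Thus $\lead{\ten U\ten U^*}=\lead{\ten U}\lead{\ten U}^*$. Any isometric embeddings $\F^{I_n}\to\F^{J_n}$ take this standard form in suitable orthonormal bases.

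An \emph{orthonormal dilation} of rank-one tensors $\ten X_1,\ldots,\ten X_R$ is a finite orthonormal list $\{\ten U_{rk}\}$ of rank-one tensors of a larger format such that
\begin{equation}\label{dil}
\lead{\ten U_{rk}}=c_{rk}\ten X_r,\qquad \sum_k|c_{rk}|^2=1\qquad(r=1,\ldots,R).
\end{equation}
In particular, $\sum_k\lead{\ten U_{rk}\ten U_{rk}^*}=\ten X_r\ten X_r^*$.

If $\|\mat M_n\|\leq1$, then the matrix
\begin{equation}\label{coiso}
\begin{bmatrix}\mat M_n&(\I-\mat M_n\mat M_n^*)^{1/2}\end{bmatrix}
\end{equation}
has orthonormal rows. Hence, after zero padding and a change of orthonormal bases, the map $\mat M_1\otimes\cdots\otimes\mat M_N$ becomes the map $\ten U\mapsto\lead{\ten U}$. So the existence of an orthonormal dilation passes from a list to its image under contractions in each mode.

\subsection{Partial transposes and unextendible lists}

Let $\mathbb S$ be the real span of the operators $\ten X\ten X^*$ with $\rank(\ten X)=1$. It consists of all Hermitian operators if $\F=\C$, and it is the tensor product of the spaces of symmetric matrices if $\F=\R$. A finite sum of such operators $\ten X\ten X^*$ is \emph{separable}. For $S\subseteq\{1,\ldots,N\}$, let $\mat Q^{T_S}$ be the transpose of $\mat Q$ in the modes of $S$. An operator $\mat Q$ is \emph{PPT} if $\mat Q\in\mathbb S$ and $\mat Q^{T_S}\succeq0$ for all $S$, including $S=\emptyset$. Over $\R$, every partial transpose acts trivially on $\mathbb S$.

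The \emph{residual projector} of an orthonormal list $\{\ten U_t\}$ of rank-one tensors is $\mat P=\I-\sum_t\ten U_t\ten U_t^*$. The list is a \emph{UPB} if $\mat P\neq0$ and the range of $\mat P$ contains no rank-one tensor. In that case $\mat P/\tr\mat P$ is a \emph{UPB state}. A UPB exists in $\F^{3\times3}$ for both fields \cite{bennett}. The next lemma is the basic observation of \cite{bennett}.

\begin{lemma}\label{nec}
If $\mat P$ is the residual projector of an orthonormal list of rank-one tensors, then $\mat P$ and $\lead{\mat P}$ are PPT.
\end{lemma}
\begin{proof}
Both operators lie in the respective spaces $\mathbb S$. Conjugating the factors in the modes of $S$ gives another orthonormal list, whose residual projector is $\mat P^{T_S}$. Finally, $\lead{\mat P}^{T_S}=\lead{\mat P^{T_S}}$.
\end{proof}

\section{Orthonormal dilations of rank-one tensors}\label{sec3}

A rank-one tensor has \emph{rational directions} if it is a scalar multiple of a tensor product of integer vectors. When $\F=\C$, ``integer'' means Gaussian integer. The scalar is arbitrary.

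\begin{theorem}\label{main}
Let $\ten X_1,\ldots,\ten X_R\in\F^{I_1\times\cdots\times I_N}$ have rank one, and put
$$
\mat E=\sum_{r=1}^R\ten X_r\ten X_r^*,\qquad \beta=\max_S\|\mat E^{T_S}\| .
$$
\begin{enumerate}
\item[(a)] If the list has an orthonormal dilation, then $\beta\leq1$.
\item[(b)] If $\beta\leq1$ and all $\ten X_r$ have rational directions, then the list has an orthonormal dilation.
\item[(c)] If $\beta<1$, then the list has an orthonormal dilation.
\end{enumerate}
\end{theorem}

Over $\R$, $\beta$ is the largest eigenvalue of the Gram matrix of the list. The splitting in (\ref{dil}) cannot be avoided. For example, take $\ten X_1=c\,\mat a^{\otimes N}$ and $\ten X_2=c\,\mat b^{\otimes N}$, where $\mat a,\mat b$ are real unit vectors with $\ip{\mat a}{\mat b}=1/2$. Then $\beta=c^2(1+2^{-N})$. A dilation with only two members would be orthogonal in some mode, and Bessel's inequality in that mode would force $c^2\leq2/3$.

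The proof has two steps. We first obtain a dilation from a Bessel inequality in an auxiliary function space. We then show that, for suitable factors, this auxiliary inequality follows from $\beta\leq1$.

\subsection{Lifting by signs}

Let $\mu=\{\pm1\}$ if $\F=\R$, and $\mu=\{\pm1,\pm\mathrm i\}$ if $\F=\C$. Fix $m$, and let $G$ be the finite group of $m\times m$ matrices having one nonzero entry in each row and column, with these entries in $\mu$. Let $H$ be the space of functions $G\to\F$, with inner product $\ip{f}{f'}=\E_g\overline{f(g)}f'(g)$. A function is \emph{odd} if $f(-g)=-f(g)$.

For a unit vector $\x\in\F^m$, let $W(\x)$ contain one vector from each pair $\pm\w$ in the orbit $G\x$. For $\w\in W(\x)$, define $y_{\x,\w},p_{\x,\w}\in H$ by
$$
y_{\x,\w}(g)=\begin{cases}\pm|W(\x)|^{1/2},&\text{if } g\x=\pm\w,\\ 0,&\text{otherwise},\end{cases}
\qquad p_{\x,\w}(g)=|y_{\x,\w}(g)| .
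$$
Since $g\x$ is uniformly distributed on the orbit, both functions have norm one, and $\ip{1}{p_{\x,\w}}=|W(\x)|^{-1/2}$. The operator
$$
\Pi_{\x}=\sum_{\w\in W(\x)}y_{\x,\w}\,y_{\x,\w}^*
$$
is the orthogonal projector onto the odd functions that depend on $g$ only through $g\x$.

\begin{lemma}\label{lift}
Let $\ten X_r=\sqrt{\lambda_r}\,\x_r^{(1)}\otimes\cdots\otimes\x_r^{(N)}$, where $\lambda_r>0$ and the $\x_r^{(n)}\in\F^m$ are unit vectors. If
\begin{equation}\label{aux}
\sum_r\lambda_r\,\Pi_{\x_r^{(1)}}\otimes\cdots\otimes\Pi_{\x_r^{(N)}}\preceq\I\quad\text{on }H^{\otimes N},
\end{equation}
then the list has an orthonormal dilation. Its mode sizes are at most $2m(2L+1)$, where $L=\sum_r\prod_n|W(\x_r^{(n)})|$.
\end{lemma}
\begin{proof}
We begin with an identity in one mode. Take $\w\in W(\x)$, $\w'\in W(\x')$ and signs $s,s'$, and put $a=\frac12(\ip{\x}{\x'}+ss'\ip{\w}{\w'})$. Then
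\begin{equation}\label{key}
a\,\ip{p_{\x,\w}}{p_{\x',\w'}}=ss'a\,\ip{y_{\x,\w}}{y_{\x',\w'}} .
\end{equation}
Indeed, an element $g$ contributes to these inner products only if $g\x=\eta\w$ and $g\x'=\eta'\w'$ for some signs $\eta,\eta'$. Its contributions to the two inner products then differ by the factor $\eta\eta'$. As $g$ is unitary, $a=\frac12\ip{\x}{\x'}(1+ss'\eta\eta')$. So either $a=0$ or $\eta\eta'=ss'$, which proves (\ref{key}).

Consider the $L$ labels $\alpha=(r,\w^{(1)},\ldots,\w^{(N)})$ with $\w^{(n)}\in W(\x_r^{(n)})$, and set
$$
y_\alpha=\sqrt{\lambda_r}\bigotimes_{n=1}^N y_{\x_r^{(n)},\w^{(n)}},\qquad
p_\alpha=\sqrt{\lambda_r}\bigotimes_{n=1}^N p_{\x_r^{(n)},\w^{(n)}} .
$$
Condition (\ref{aux}) says that $\sum_\alpha y_\alpha y_\alpha^*\preceq\I$. Hence the Gram matrix of the $y_\alpha$ is $\preceq\I$, and there are $\mat v_\alpha\in\F^L$ with
$$
\ip{\mat v_\alpha}{\mat v_{\alpha'}}=\delta_{\alpha\alpha'}-\ip{y_\alpha}{y_{\alpha'}} .
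$$
For $s\in\{\pm1\}^N$, write $\chi(s)=s_1\cdots s_N$ and define
\begin{equation}\label{U}
\ten U_{\alpha,s}=\left(\bigotimes_{n=1}^N\frac{\x_r^{(n)}\oplus s_n\w^{(n)}}{\sqrt2}\right)\otimes\big(p_\alpha\oplus\chi(s)\mat v_\alpha\big).
\end{equation}
We merge the last factor into mode $N$, so that $\ten U_{\alpha,s}$ is a rank-one tensor of order $N$.

For two such tensors, let $a_1,\ldots,a_N$ be the inner products of the first $N$ factors in (\ref{U}). Applying (\ref{key}) in every mode gives
\begin{align*}
\ip{\ten U_{\alpha,s}}{\ten U_{\alpha',s'}}
&=a_1\cdots a_N\Big(\ip{p_\alpha}{p_{\alpha'}}+\chi(s)\chi(s')\big(\delta_{\alpha\alpha'}-\ip{y_\alpha}{y_{\alpha'}}\big)\Big)\\
&=a_1\cdots a_N\,\chi(s)\chi(s')\,\delta_{\alpha\alpha'} .
\end{align*}
If $\alpha=\alpha'$, then $a_n=(1+s_ns_n')/2$. Therefore the list (\ref{U}) is orthonormal.

Embed $\F^m$ in mode $n<N$ by $\z\mapsto\z\oplus0$, and in mode $N$ by $\z\mapsto(\z\oplus0)\otimes(1\oplus0)$, where $1\in H^{\otimes N}$ is the constant function. Then
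$$
\lead{\ten U_{\alpha,s}}=\Big(2^N\prod_n|W(\x_r^{(n)})|\Big)^{-1/2}\ten X_r .
$$
The number in parentheses is the number of pairs $(\alpha,s)$ belonging to $r$, so (\ref{dil}) holds. The last factors in (\ref{U}), together with $1\oplus0$, span a space of dimension at most $2L+1$. This gives the bound on the mode sizes.
\end{proof}

The $\mat v_\alpha$ come from the same Gram matrix completion as in Naimark's theorem and in \cite{zeng}. An extra tensor factor that takes care of the nonorthogonal pairs appears in Lov\'asz's work \cite{lovasz}, and the movement of signs in (\ref{key}) resembles phase kickback \cite{cleve}. The purpose of (\ref{key}) is to let us complete the $y_\alpha$, whose Gram matrix is small, while using the $p_\alpha$, which all overlap one fixed vector.

\subsection{Flat vectors}

A unit vector in $\F^m$ is \emph{$k$-flat} if it has exactly $k$ nonzero entries and these lie in $k^{-1/2}\mu$. Let $F_k$ be the set of $k$-flat vectors.

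Let $H_1\subseteq H$ be the span of the entries of $g$. If $\F=\C$, let $H_2$ be the span of their conjugates; the substitution $g\mapsto\mathrm ig$ shows that $H_2\perp H_1$. If $\F=\R$, all summands with index $2$ are omitted below. Let $H_0$ be the orthogonal complement of $H_1\oplus H_2$. We identify $\F^m\otimes\F^m$ isometrically with $H_1$ and with $H_2$, by sending $\mat a\otimes\z$ to $\sqrt m\,\mat a^Tg\z$ and to $\sqrt m\,\mat a^T\bar g\z$, respectively.

\begin{lemma}\label{flat}
For $\x\in F_k$, the projector $\Pi_{\x}$ is block diagonal on $H_1\oplus H_2\oplus H_0$, of the form
$$
\Pi_{\x}=(\I\otimes\x\x^*)\oplus(\I\otimes\bar\x\bar\x^*)\oplus\Pi_{\x}^0 .
$$
Moreover, $\|\E_{\x\in F_k}\Pi^0_{\x}\|\leq C_k/m^2$, where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
For odd $f$ we have $(\Pi_{\x}f)(g)=\E_hf(gh)$, where $h$ runs over the stabilizer of $\x$. This stabilizer contains the sign changes outside the support of $\x$. It also contains, with suitable phases, all transpositions inside the support. Its fixed vectors are therefore the multiples of $\x$, and $\E_hh=\x\x^*$. This gives the first two blocks. The space $H_0$ is invariant because $\Pi_{\x}$ is self-adjoint.

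For the estimate we may assume $m>2k^2$. Since $\Pi_{\x}$ annihilates even functions, it suffices to bound $\E_{\x}\|\Pi_{\x}f\|^2$ for odd $f\in H_0$. Write $g\mat e_l=\theta_l\mat e_{\pi(l)}$, where the permutation $\pi$ and the phases $\theta_l\in\mu$ are independent and uniform. Expand $f$ in the characters of the phases:
$$
f=\sum_{\psi\in(\mathbb Z/|\mu|\mathbb Z)^m}\theta_1^{\psi_1}\cdots\theta_m^{\psi_m}f_\psi(\pi),\qquad \|f\|^2=\sum_\psi\|f_\psi\|^2 .
$$
Only those $\psi$ with $\sum_l\psi_l$ odd occur. The vector $g\x$ is determined by the columns of $g$ indexed by $T=\supp\x$. Comparing with the conditional expectation given these columns, we get
\begin{equation}\label{cond}
\|\Pi_{\x}f\|^2\leq\sum_{\psi:\ \supp\psi\subseteq T}\big\|\E[f_\psi\mid\pi|_T]\big\|^2 .
\end{equation}
For uniform $\x\in F_k$, the set $T$ is a uniform $k$-subset of $\{1,\ldots,m\}$. If $|\supp\psi|\geq2$, the average contribution of $\psi$ to (\ref{cond}) is thus at most $(k/m)^2\|f_\psi\|^2$.

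In the remaining case, $\supp\psi=\{l\}$ and $\psi_l=\pm1$. Since $f$ is orthogonal to the entries of $g$ and to their conjugates, $\E[f_\psi\mid\pi(l)]=0$. This finishes the proof if $k=1$. Otherwise, note that $l\in T$ with probability $k/m$, and condition on this event and on $\pi(l)$. Put $q=m-1$ and $j=k-1$. It is now enough to prove that, for every function $\varphi$ of mean zero on the permutations of $q$ points,
\begin{equation}\label{perm}
\E_{|A|=j}\|P_A\varphi\|^2\leq\frac{1+2j}{\ell}\,\|\varphi\|^2 ,
\end{equation}
where $P_A$ is the conditional expectation given $\pi|_A$, and $\ell$ is the integer part of $q/j$.

Let $A,B$ be disjoint $j$-sets. Choose uniform injections of $A$ and of $B$ into the $q$ points independently, and let $D$ be the event that their images meet. Given either injection, $D$ has the same probability $\delta\leq j^2/q\leq1/2$. Conditioned on the complement of $D$, the pair is distributed as $(\pi|_A,\pi|_B)$. So for functions $u,v$ of mean zero of the two injections,
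$$
\big|\E_\pi\,\overline{u(\pi|_A)}\,v(\pi|_B)\big|=\frac{|\E[\bar uv\,1_D]|}{1-\delta}\leq\frac{\delta}{1-\delta}\|u\|\|v\|
$$
by the Cauchy--Schwarz inequality. Hence $\|P_AP_B\|\leq2j^2/q$ on functions of mean zero. For disjoint $j$-sets $A_1,\ldots,A_\ell$, the operator $\sum_aP_{A_a}$ has the same norm as the block matrix $(P_{A_a}P_{A_b})_{a,b}$. On functions of mean zero, this norm is at most $1+2\ell j^2/q\leq1+2j$. Averaging over the choice of the sets gives (\ref{perm}).
\end{proof}

The average of $\Pi_{\x}$ equals $\I/m$ on $H_1\oplus H_2$, so the block $H_0$ is smaller by a factor of order $m$. We use this to represent an arbitrary rational direction by flat vectors. Let $m=dM$, and embed $\F^d$ in $\F^m=\F^d\otimes\F^M$ by $\z\mapsto\z\otimes\mat 1/\sqrt M$, where $\mat 1$ is the all-ones vector. Let $K_1\subseteq H_1$ and $K_2\subseteq H_2$ correspond to $\F^m\otimes\F^d$, and let $K_0$ be the orthogonal complement of $K_1\oplus K_2$ in $H$.

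\begin{lemma}\label{rational}
Let $\mat u\in\F^d$ be a unit vector proportional to an integer vector, and let $\gamma>0$. For every sufficiently large $M$, there are finitely many flat vectors $\x\in\F^{dM}$ and weights $\omega_{\x}>0$ such that $\lead{\x}=c_{\x}\mat u$, $\sum_{\x}\omega_{\x}|c_{\x}|^2=1$, and
$$
\sum_{\x}\omega_{\x}\Pi_{\x}=(\I\otimes\mat u\mat u^*)\oplus(\I\otimes\bar{\mat u}\bar{\mat u}^*)\oplus\mat Z
\quad\text{on }K_1\oplus K_2\oplus K_0,\qquad\|\mat Z\|\leq\gamma .
$$
\end{lemma}
\begin{proof}
Let $\z\neq0$ be an integer vector proportional to $\mat u$, and put $k_b=|\mathrm{Re}\,z_b|+|\mathrm{Im}\,z_b|$ and $k=\sum_bk_b$. After multiplying $\z$ by a large integer, we have $2k/\|\z\|^2\leq\gamma$. Write each $z_b$ as a sum of $k_b$ elements of $\mu$. Let $\xi$ run over the vectors in $\F^d\otimes\F^M$ whose $b$th block consists of these $k_b$ elements and $M-k_b$ zeros, in any order. Take the vectors $\x=\xi/\sqrt k$, with equal weights of total $kM/\|\z\|^2$. Since $\lead{\x}=\z/\sqrt{kM}$, the first two assertions hold.

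Write $\xi=\z\otimes\mat 1/M+\xi'$. For uniform $\xi$, the blocks of $\xi'$ are independent, have mean zero and are orthogonal to $\mat 1$. The covariance matrix of each block commutes with permutations and has trace at most $k$, so its norm is at most $k/(M-1)$. Therefore
$$
\sum_{\x}\omega_{\x}\x\x^*=\frac{M}{\|\z\|^2}\,\E\,\xi\xi^*=\mat u\mat u^*\oplus\mat Z'
\quad\text{on }\F^d\oplus(\F^d)^\perp,\qquad\|\mat Z'\|\leq\frac{2k}{\|\z\|^2}\leq\gamma .
$$
By Lemma \ref{flat}, this settles the blocks $H_1$ and $H_2$. Now keep $\z$ fixed and let $M\to\infty$. We use at least $\prod_b\binom{M}{k_b}$ vectors, while $|F_k|\leq(4dM)^k$. So our vectors form a fraction of $F_k$ that is bounded away from zero. Lemma \ref{flat} then gives $\|\sum_{\x}\omega_{\x}\Pi^0_{\x}\|=O(M\cdot M^{-2})$, which is eventually at most $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(a) The residual projector $\mat P$ of a dilation satisfies $\lead{\mat P}=\I-\mat E$. By Lemma \ref{nec}, $0\preceq\mat E^{T_S}\preceq\I$ for all $S$.

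(b) After zero padding, all $I_n$ equal $d$. Write $\ten X_r=\sqrt{\lambda_r}\bigotimes_n\mat u_r^{(n)}$ with unit vectors $\mat u_r^{(n)}$, and choose $0<\gamma\leq1$ with $\gamma\sum_r\lambda_r\leq1$. Apply Lemma \ref{rational} to every $\mat u_r^{(n)}$, with a common $M$, and denote the resulting operator $\sum_{\x}\omega_{\x}\Pi_{\x}$ by $\Xi_r^{(n)}$. Replace $\ten X_r$ by all the tensors
\begin{equation}\label{pieces}
\sqrt{\lambda_r}\bigotimes_{n=1}^N\sqrt{\omega_{\x^{(n)}}}\;\x^{(n)},
\end{equation}
where $\x^{(n)}$ runs over the flat vectors attached to $\mat u_r^{(n)}$.

For this new list, the operator in (\ref{aux}) is $\sum_r\lambda_r\bigotimes_n\Xi_r^{(n)}$. It is block diagonal with respect to the spaces $K_{j_1}\otimes\cdots\otimes K_{j_N}$. If no $j_n$ is zero, the block is $\I\otimes\mat E^{T_S}$ with $S=\{n:j_n=2\}$, and its norm is at most $\beta\leq1$. Every other block has norm at most $\gamma\sum_r\lambda_r\leq1$. By Lemma \ref{lift}, the new list has an orthonormal dilation. The $d\times\cdots\times d$ subtensors of the tensors (\ref{pieces}) are multiples of $\ten X_r$, and the squared moduli of the coefficients sum to one. Hence the same orthonormal list is a dilation of $\ten X_1,\ldots,\ten X_R$.

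(c) Write $\ten X_r=\bigotimes_n\x_r^{(n)}$, and let $\delta>0$. In each mode, the Gram matrix of the vectors $\x_r^{(n)}\oplus\delta\mat e_r\in\F^{I_n+R}$ exceeds that of the $\x_r^{(n)}$ by $\delta^2\I$. Choose rational vectors $\tilde\x_r^{(n)}$ within distance $\delta$ of them, and so close that the excess is still positive definite. Then the assignment $\tilde\x_r^{(n)}\mapsto\x_r^{(n)}$ extends to a contraction $\mat M_n$. For small $\delta$, the tensors $\bigotimes_n\tilde\x_r^{(n)}$ still have $\beta<1$, by continuity. They have a dilation by (b). By Section \ref{sec_sub}, so do their images $\ten X_r$. \qed

\section{Orthogonalization of CP decompositions}\label{sec4}

In this section $\F=\R$. Suppose that rank-one tensors $\ten T_1,\ldots,\ten T_R$ have been fitted to $\ten A$. Algorithm 2 of \cite{zeng} makes them orthogonal by moving their factors. We instead keep the factors and allow more terms and a larger format. An orthogonal decomposition $\ten B=\sum_t\ten B_t$ of a larger format is \emph{built on} $\ten T_1,\ldots,\ten T_R$ if every $\lead{\ten B_t}$ is a scalar multiple of some $\ten T_r$. Its error $\|\ten A-\ten B\|$ is measured in the larger format, with $\ten A$ padded by zeros, so the added entries of $\ten B$ count as error.

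\begin{theorem}\label{sdp}
The infimum of $\|\ten A-\ten B\|^2$ over all orthogonal decompositions built on $\ten T_1,\ldots,\ten T_R$ equals
\begin{equation}\label{value}
\|\ten A\|^2-\max\Big\{\sum_r\lambda_r\ip{\ten A}{\ten T_r}^2:\ \lambda_r\geq0,\ \sum_r\lambda_r\ten T_r\ten T_r^*\preceq\I\Big\}.
\end{equation}
It is attained if the $\ten T_r$ have rational directions.
\end{theorem}
\begin{proof}
Let $\{\ten U_{rk}\}$ be an orthonormal list of rank-one tensors with $\lead{\ten U_{rk}}=c_{rk}\ten T_r$, and put $\lambda_r=\sum_kc_{rk}^2$. The squared distance from $\ten A$ to the span of the list is $\|\ten A\|^2-\sum_r\lambda_r\ip{\ten A}{\ten T_r}^2$. The weights $\lambda_r$ are feasible in (\ref{value}) by Lemma \ref{nec}. Conversely, given feasible weights and $0<\tau<1$, apply Theorem \ref{main}(c) to the nonzero tensors among $\sqrt{\tau\lambda_r}\,\ten T_r$, and let $\tau\to1$. For rational directions, Theorem \ref{main}(b) allows $\tau=1$.
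\end{proof}

The choice of a mode for each pair of terms has disappeared from (\ref{value}). We can also say exactly when orthogonalization loses nothing.

\begin{corollary}\label{laplace}
Let $\ten A=\sum_r\ten T_r$, where the $\ten T_r$ have rational directions. Let $\mat G$ be their Gram matrix, and let $\mat D$ be the diagonal matrix of the row sums $d_r=\ip{\ten A}{\ten T_r}$ of $\mat G$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some zero padding of $\ten A$ has an orthogonal decomposition $\sum_{r,k}\ten B_{rk}$ in which, for each $r$, the subtensors $\lead{\ten B_{rk}}$ are multiples of $\ten T_r$ with sum $\ten T_r$.
\item[(ii)] $\mat G\preceq\mat D$.
\end{enumerate}
Both hold if $\ip{\ten T_r}{\ten T_s}\geq0$ for all $r,s$, and in particular if the $\ten T_r$ are entrywise nonnegative.
\end{corollary}
\begin{proof}
Assume (i), and let $\ten U_{rk}=\ten B_{rk}/\|\ten B_{rk}\|$, with $\lead{\ten U_{rk}}=c_{rk}\ten T_r$. Then $\ten B_{rk}=\ip{\ten A}{\ten U_{rk}}\ten U_{rk}$, so $\lead{\ten B_{rk}}=c_{rk}^2d_r\ten T_r$. Hence $d_r>0$, and $\{\ten U_{rk}\}$ is a dilation of the tensors $\ten T_r/\sqrt{d_r}$. Theorem \ref{main}(a) gives (ii).

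Assume (ii). Then $d_r>0$, and the tensors $\ten T_r/\sqrt{d_r}$ have a dilation $\{\ten U_{rk}\}$ by Theorem \ref{main}(b). We have $\sum_{r,k}\ip{\ten A}{\ten U_{rk}}^2=\sum_rd_r=\|\ten A\|^2$. So $\ten A$ lies in the span of the dilation, and its expansion satisfies (i).

The last assertion follows from $\mat a^T(\mat D-\mat G)\mat a=\sum_{r<s}\ip{\ten T_r}{\ten T_s}(a_r-a_s)^2$.
\end{proof}

For a nonnegative CP decomposition with arbitrary directions, the weights $\lambda_r=1/d_r$ still show that (\ref{value}) is zero.

A simpler use of the signs in (\ref{U}) strengthens the subtensor phenomenon of \cite{zeng}. Write $\rank_\bot$ for the least number of terms in an orthogonal decomposition.

\begin{proposition}\label{sum}
For every tensor $\ten A$ of order $N\geq2$, there is a tensor $\ten C$ such that the block diagonal tensor $\ten A\oplus\ten C$ satisfies $\rank_\bot(\ten A\oplus\ten C)\leq2^{N-1}\rank(\ten A)$.
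\end{proposition}
\begin{proof}
Let $\ten A=\sum_r\bigotimes_n\mat v_r^{(n)}$ be a shortest CP decomposition. As in \cite{zeng}, choose $\mat u_r$ so that the vectors $\mat v_r^{(N)}\oplus\mat u_r$ are pairwise orthogonal. The tensors
$$
\bigotimes_{n<N}\frac{\mat v_r^{(n)}\oplus s_n\mat v_r^{(n)}}{2}\otimes\big(\mat v_r^{(N)}\oplus s_1\cdots s_{N-1}\mat u_r\big),\qquad s\in\{\pm1\}^{N-1},
$$
are orthogonal in some mode $n<N$ if their signs differ, and in mode $N$ otherwise. Summing over $s$ cancels every block except the two diagonal ones. After summing over $r$, the first of these is $\ten A$.
\end{proof}

The tensor of $n\times n$ matrix multiplication has squared norm $n^3$, and its inner product with a unit rank-one tensor is at most one. Its orthogonal rank is therefore $n^3$ (compare \cite{derksen}), while its rank is $O(n^{2.81})$ \cite{strassen}. Thus adding a direct summand can lower the orthogonal rank by a polynomial factor.

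\section{Universality of unextendible product bases}\label{sec5}

Lemma \ref{nec} says that leading principal blocks of residual projectors are PPT. We now prove that this is their only property, even when the list is unextendible.

\begin{theorem}\label{upb}
Let $N\geq2$, and let $\mat Q\neq0$ be an operator on $\F^{I_1\times\cdots\times I_N}$. Then $\mat Q$ is PPT if and only if there is a UPB of a larger format whose residual projector $\mat P$ satisfies
$$
\lead{\mat P}=c\,\mat Q\quad\text{for some }c>0 .
$$
The mode sizes of the larger format can be bounded by $(Cd)^{4N+1}$, where $d=\max_nI_n$ and $C$ is an absolute constant.
\end{theorem}

We first prove the statement without unextendibility.

\begin{lemma}\label{block}
For every PPT operator $\mat Q$ there are $\epsilon>0$ and an orthonormal list of rank-one tensors, with mode sizes at most $(Cd)^{4N+1}$, whose residual projector satisfies $\lead{\mat P}=\epsilon\mat Q$.
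\end{lemma}
\begin{proof}
Let $m$ be the least integer with $m\geq\max\{d,3,2C_2\}$, where $C_2$ comes from Lemma \ref{flat}. Pad $\mat Q$ with zeros to format $m\times\cdots\times m$; it remains PPT.

The matrices $\x\x^*$ with $\x\in F_2$ have average $\I/m$. They also span the self-adjoint matrices over $\R$. Indeed, differences of two of them with the same support give the off-diagonal part, and the matrices $\mat e_a\mat e_a^*+\mat e_b\mat e_b^*$ with $a\neq b$ span the diagonal part because $m\geq3$. Their tensor products therefore span $\mathbb S$. Put $\lambda_0=(m/|F_2|)^N$. As in \cite{braunstein}, we perturb the uniform expansion of the identity. For small $\epsilon>0$ this gives
$$
\I-\epsilon\mat Q=\sum_{r\in F_2^N}\lambda_r\bigotimes_{n=1}^N\x_r^{(n)}\x_r^{(n)*},\qquad 0<\lambda_r\leq2\lambda_0,
$$
where $r=(\x_r^{(1)},\ldots,\x_r^{(N)})$.

We check (\ref{aux}) on each space $H_{j_1}\otimes\cdots\otimes H_{j_N}$. If no $j_n$ is zero, the block is $\I\otimes(\I-\epsilon\mat Q^{T_S})$ with $S=\{n:j_n=2\}$. This is $\preceq\I$ because $\mat Q$ is PPT. For the other blocks, bound the whole operator by $2(m\,\E_{\x\in F_2}\Pi_{\x})^{\otimes N}$. Each factor is the identity on $H_1\oplus H_2$ and has norm at most $C_2/m\leq1/2$ on $H_0$. So these blocks are $\preceq\I$ as well.

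Lemma \ref{lift} gives a dilation, whose residual projector has the principal block $\I-(\I-\epsilon\mat Q)=\epsilon\mat Q$. The size bound follows from $|F_2|\leq8m^2$ and $L\leq|F_2|^{2N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upb}]
One direction is Lemma \ref{nec}. For the other, let $\mat Q$ be PPT. We use the decomposition into a separable part and an edge part from \cite{lewenstein}. The separable operators $\Sigma$ for which $\mat Q-\Sigma$ is PPT form a compact set containing $0$. Choose one of largest trace, and put $\mat Q_0=\mat Q-\Sigma$.

Suppose that $\mat Q_0\neq0$. Apply Lemma \ref{block} to $\mat Q_0$, and add rank-one tensors of the same format to the orthonormal list for as long as possible. The final residual projector $\mat P_0$ satisfies
$$
\lead{\mat P_0}=\epsilon\mat Q_0-\Sigma',
$$
where the separable operator $\Sigma'$ comes from the added tensors. By Lemma \ref{nec}, $\mat Q-(\Sigma+\Sigma'/\epsilon)$ is PPT. The choice of $\Sigma$ forces $\Sigma'=0$. Hence $\lead{\mat P_0}=\epsilon\mat Q_0\neq0$, and the list is a UPB.

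By Carath\'eodory's theorem, $\Sigma$ is a sum of at most $d^{2N}$ operators $\ten X\ten X^*$ with $\rank(\ten X)=1$. Let $\mat P_\ast$ be the residual projector of a UPB of format $3\times3\times1\times\cdots\times1$, and take a rank-one tensor $\ten Y$ with $\ip{\ten Y}{\mat P_\ast\ten Y}=1$. Then $\ten X\ten X^*=\mat M\mat P_\ast\mat M^*$, where $\mat M=\ten X\ten Y^*$ is a tensor product of matrices. Altogether,
$$
\mat Q=\sum_{a=1}^A\mat M_a\mat P_a\mat M_a^*,\qquad \mat M_a=\mat M_a^{(1)}\otimes\cdots\otimes\mat M_a^{(N)},
$$
where each $\mat P_a$ is the residual projector of a UPB in some space $V_a^{(1)}\otimes\cdots\otimes V_a^{(N)}$.

It remains to merge these lists. In mode $n$ take the space $V_1^{(n)}\oplus\cdots\oplus V_A^{(n)}\oplus\F^{I_n}$. The tensor space splits into blocks. Place the $a$th UPB in the block $(a,\ldots,a)$ for $a\leq A$, and fill every other block with an orthonormal basis of rank-one tensors. The residual projector $\mat P$ equals $\mat P_a$ on the block $(a,\ldots,a)$ and vanishes elsewhere. A rank-one tensor in its range would have a nonzero component in one of these diagonal blocks. That component would be a rank-one tensor in the range of $\mat P_a$, which is impossible. So the merged list is a UPB.

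For small $\tau>0$, the matrices $\tau[\mat M_1^{(n)}\ \cdots\ \mat M_A^{(n)}]$ are contractions. Complete them on the last summand $\F^{I_n}$ as in (\ref{coiso}). The adjoints of the completed matrices are isometric embeddings, and with respect to them $\lead{\mat P}=\tau^{2N}\mat Q$. Compared with Lemma \ref{block}, the mode sizes have grown by at most $3d^{2N}+d$, which is absorbed by enlarging $C$.
\end{proof}

In the language of quantum information, every PPT state is obtained exactly, with positive probability, by applying one local projection at each site to one copy of a UPB state. Known properties of PPT states therefore pass to UPB states.

\begin{corollary}\label{qi}
Let $\F=\C$ and $N=2$.
\begin{enumerate}
\item[(a)] There are UPB states of arbitrarily large Schmidt number.
\item[(b)] There are UPB states with positive distillable secret key.
\item[(c)] For every positive map $\Phi$ between matrix algebras that is not decomposable, there is a UPB state $\rho$ such that $(\mathrm{id}\otimes\Phi)(\lead{\rho})$ is not positive semidefinite.
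\end{enumerate}
\end{corollary}
\begin{proof}
PPT states have unbounded Schmidt number \cite{huber,johnston}, and local projections do not increase the Schmidt number. There are PPT states with positive distillable key \cite{horodecki}, and local projections with public communication produce such a state from a UPB state at a positive rate. Finally, $\Phi$ is decomposable if and only if $(\mathrm{id}\otimes\Phi)(\mat Q)\succeq0$ for all PPT operators $\mat Q$, with the first mode of arbitrary size \cite{stormer}. In each case, apply Theorem \ref{upb}.
\end{proof}

Over $\R$, duality gives a description of sums of squares by a Bessel inequality. Let $f(\x^{(1)},\ldots,\x^{(N)})$ be a real form that is quadratic in each argument. We view it as a function on tensors of rank at most one. Then $f(\ten X)=\ip{\ten X}{\mat F\ten X}$ for a unique $\mat F\in\mathbb S$, and we put $\tr f=\tr\mat F$.

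\begin{corollary}\label{sos}
The form $f$ is a sum of squares of multilinear forms if and only if $\sum_tf(\lead{\ten U_t})\leq\tr f$ for every orthonormal list $\{\ten U_t\}$ of rank-one tensors of every larger format.
\end{corollary}
\begin{proof}
The inequality says that $\tr(\mat F\lead{\mat P})\geq0$, where $\mat P$ is the residual projector. By Lemmas \ref{nec} and \ref{block}, it holds for all lists if and only if $\tr(\mat F\mat Q)\geq0$ for all positive semidefinite $\mat Q\in\mathbb S$. This means that $\mat F$ lies in the closure of the orthogonal projection of the positive semidefinite cone onto $\mathbb S$. The projection preserves traces, since $\I\in\mathbb S$, so the projected cone is closed. It also preserves the associated forms. The forms associated with positive semidefinite operators are exactly the sums of squares of multilinear forms.
\end{proof}

\section{Conclusion}\label{sec6}

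Orthonormal lists of rank-one tensors obey Bessel's inequality and its partial transposes. We have shown that, up to splitting and a boundary case, their subtensors obey nothing else. This gives an exact description of the PPT cone by unextendible product bases, and a semidefinite formula for the error of orthogonalization.

Three questions are left open. First, Theorem \ref{main} does not decide the case $\beta=1$ for irrational directions. Theorem \ref{upb} is not affected by this gap. Second, our dilations have many terms, so Theorem \ref{sdp} identifies the attainable error but does not give a short decomposition. We do not know how many pieces are needed. Third, even when $\mat E=\I$, our construction gives an orthonormal list and not a basis. Whether a basis of rank-one tensors can be obtained is related to the question of \cite{divincenzo} whether a list with separable residual projector can always be completed in a larger format.

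\begin{thebibliography}{99}
\small

\bibitem{bennett} C.~H. Bennett, D.~P. DiVincenzo, T.~Mor, P.~W. Shor, J.~A. Smolin, and B.~M. Terhal. Unextendible product bases and bound entanglement. \emph{Phys. Rev. Lett.}, 82:5385--5388, 1999.

\bibitem{braunstein} S.~L. Braunstein, C.~M. Caves, R.~Jozsa, N.~Linden, S.~Popescu, and R.~Schack. Separability of very noisy mixed states and implications for NMR quantum computing. \emph{Phys. Rev. Lett.}, 83:1054--1057, 1999.

\bibitem{chen} L.~Chen and D.~\v{Z}. Djokovi\'c. Description of rank four entangled states of two qutrits having positive partial transpose. \emph{J. Math. Phys.}, 52:122203, 2011.

\bibitem{cleve} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. Lond. A}, 454:339--354, 1998.

\bibitem{derksen} H.~Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 16:779--811, 2016.

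\bibitem{silva} V.~de~Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, 30:1084--1127, 2008.

\bibitem{divincenzo} D.~P. DiVincenzo, T.~Mor, P.~W. Shor, J.~A. Smolin, and B.~M. Terhal. Unextendible product bases, uncompletable product bases and bound entanglement. \emph{Comm. Math. Phys.}, 238:379--410, 2003.

\bibitem{eldar} Y.~C. Eldar and G.~D. Forney, Jr. Optimal tight frames and quantum measurement. \emph{IEEE Trans. Inform. Theory}, 48:599--610, 2002.

\bibitem{horodecki} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim. Secure key from bound entanglement. \emph{Phys. Rev. Lett.}, 94:160502, 2005.

\bibitem{huber} M.~Huber, L.~Lami, C.~Lancien, and A.~M\"uller-Hermes. High-dimensional entanglement in states with positive partial transposition. \emph{Phys. Rev. Lett.}, 121:200503, 2018.

\bibitem{johnston} N.~Johnston and B.~Lovitz. PPT states of almost maximal Schmidt number. arXiv:2609.11849, 2026.

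\bibitem{kolda} T.~G. Kolda. Orthogonal tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 23:243--255, 2001.

\bibitem{leinaas} J.~M. Leinaas, J.~Myrheim, and P.~{\O}. Sollid. Low rank extremal PPT states and unextendible product bases. arXiv:1003.1221, 2010.

\bibitem{lewenstein} M.~Lewenstein, B.~Kraus, P.~Horodecki, and J.~I. Cirac. Characterization of separable states and entanglement witnesses. \emph{Phys. Rev. A}, 63:044304, 2001.

\bibitem{li} M.-S. Li. Genuinely unextendible product bases from maximum distance separable codes. arXiv:2608.09504, 2026.

\bibitem{lovasz} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 25:1--7, 1979.

\bibitem{skowronek} {\L}.~Skowronek. Three-by-three bound entanglement with general unextendible product bases. \emph{J. Math. Phys.}, 52:122202, 2011.

\bibitem{sollid} P.~{\O}. Sollid, J.~M. Leinaas, and J.~Myrheim. Unextendible product bases and extremal density matrices with positive partial transpose. arXiv:1104.1318, 2011.

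\bibitem{stormer} E.~St{\o}rmer. Decomposable positive maps on $C^*$-algebras. \emph{Proc. Amer. Math. Soc.}, 86:402--404, 1982.

\bibitem{strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.

\bibitem{terhal} B.~M. Terhal. A family of indecomposable positive linear maps based on entangled quantum states. \emph{Linear Algebra Appl.}, 323:61--73, 2001.

\bibitem{zeng} C.~Zeng. Rank properties and computational methods for orthogonal tensor decompositions. arXiv:2103.07053, 2021.

\end{thebibliography}

\end{document}
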